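# RECOVERING PLANTED PARTITIONS UNDER ARBITRARY EDGE PRIVACY BUDGETS: A POLYNOMIAL-TIME METHOD NEAR THE PERCOLATION LIMIT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Under heterogeneous edge differential privacy, every pair of users in a network may have its own privacy budget. We ask which budget matrices leave the communities detectable. We work in the degree-corrected multi-layer planted partition model, with $K$ equally likely communities and known connection parameters, and assume nothing about the budgets. The budgets define a site–bond percolation on the users. We give a polynomial-time method whose error is bounded by the disconnection probability of this percolation at a site density of order $1/(K^3\log^4n)$. Conversely, the disconnection probability at density $2/K$ bounds from below the error of every estimator under every entrywise private mechanism. Both bounds hold up to absolute constants and an additive $O(\sqrt{K/n})$. Hence, when users are sampled independently from any population, the best accuracy attainable with $n$ users is attained in the same sense, in polynomial time, with $O(nK^3\log^4n)$ users.

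## 1. Introduction

Social platforms record several kinds of relations among the same users, and the resulting multi-layer networks are often shared so that their communities can be studied. The links are sensitive, but not equally so. A user may disclose ties to colleagues, blur ties to neighbors and hide all others. A publisher who honors these wishes releases a network whose noise level changes from pair to pair, and needs to know whether the communities have survived.

The usual tool for local edge privacy is random edge flipping. With a common budget, it was analyzed by Hehir et al. (2022) for block models and by Chakraborty et al. (2024) for mixed memberships. Recent work with a trusted curator also uses a common budget (Cohen-Addad et al., 2026; Klopp and Zadik, 2026). Zhen, Xu and Wang (2024) defined privacy for multi-layer networks with an arbitrary budget matrix $(\epsilon_{ij})$. They proved a sufficient condition for consistency when $\tanh(\epsilon_{ij}/2)=f_if_j$, a form that keeps the expected debiased tensor of low rank. Their analysis gives no necessary condition and does not extend to other budgets.

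With arbitrary budgets, the problem becomes community detection on an arbitrary weighted graph. There, the information-percolation bounds of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020) show that recovery requires an associated percolation to be well connected. Positive results are known for particular geometries:

- trees (Evans et al., 2000);
- the complete graph (Massoulié, 2014; Mossel et al., 2018; Hopkins and Steurer, 2017);
- grids and related graphs (Globerson et al., 2015; Abbe et al., 2018);
- Euclidean random graphs (Abbe et al., 2021).

On general graphs, Chen et al. (2016) relate exact recovery from noisy group differences to cut sizes. Cut sizes do not govern partial recovery, as Example 2 shows. Moreover, for $K\ge3$ a network does not report group differences, since two nodes that both differ from a third may or may not agree.

In this paper, we show that percolation is also sufficient, in polynomial time, after a loss of $O(K^3\log^4 n)$ in the density of users. The result concerns the planted partition model with equally likely communities and known parameters. It holds for every budget matrix, every degree profile, any number of layers and $2\le K\le n$. We know of no earlier polynomial-time guarantee of this kind for partial recovery of communities on arbitrary weighted graphs. For $K\ge3$ we know of none even with unlimited computation.

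The method settles pairs of nodes successively by averaging products of observations along paths, as in the works on grids and complete graphs above. The new idea is to use only paths that no settled pair can shortcut, and always to use the shortest length at which such paths carry enough weight. Minimality then bounds the variance on any graph. When no length qualifies, the percolation is unlikely to connect any unsettled pair.

Section 2 introduces the model and the percolation, and Section 3 describes the private mechanisms. Section 4 develops the method, and Section 5 states the upper and lower bounds. Section 6 gives two examples and Section 7 concludes. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Background of Multi-layer Networks

Write $[n]=\{1,\dots,n\}$, and let $I(\cdot)$ be the indicator function. Logarithms are natural unless a base is shown. Throughout, $2\le K\le n$, and $n$ exceeds a sufficiently large absolute constant.

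The labels $c_1,\dots,c_n$ are independent and uniform on $[K]$. Given the labels, the entries $\mathcal A_{ijl}=\mathcal A_{jil}\in\{0,1\}$, for $i<j$ and $l\in[L]$, are independent with

$$
P(\mathcal A_{ijl}=1\mid c)=\begin{cases}d_id_jp_l,&c_i=c_j,\\ d_id_jq_l,&c_i\ne c_j.\end{cases}\tag{2.1}
$$

All these probabilities lie in $(0,1)$. Each layer may be assortative or disassortative. An estimator $\hat c$ is assessed by

$$
\mathrm{Err}(\hat c,c)=\min_{\pi\in S_K}\frac1n\sum_{i=1}^nI\{c_i\ne\pi(\hat c_i)\}.
$$

### 2.2 Site–bond Percolation

Let $(\omega_{ij})$ be a symmetric matrix with entries in $[0,1]$, and let $\lambda\in[0,1]$. *Keep* each node with probability $\lambda$ and *open* each pair $\{i,j\}$ with probability $\omega_{ij}$, all independently. A path always has distinct nodes, and its length is its number of steps.

**Definition 1.** For $u\ne v$, let $\tau_\lambda(u,v)$ be the probability that some path from $u$ to $v$, of length at least two, has all its steps open and all its interior nodes kept. The *disconnection probability* is

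$$
D(\lambda)=\binom n2^{-1}\sum_{u<v}\{1-\tau_\lambda(u,v)\}.
$$

The function $D$ is nonincreasing, and it can be estimated by simulation.

## 3. Differential Privacy in Multi-layer Networks

Let $\boldsymbol\epsilon=(\epsilon_{ij})$ be a symmetric matrix with entries in $[0,\infty]$.

**Definition 2.** A mechanism $\mathcal M$ with countable output space is *entrywise* if

$$
P\{\mathcal M(\mathcal A)=t\mid\mathcal A\}=\prod_{e=(i,j,l),\,i<j}\phi_e(t,\mathcal A_e)
$$

for some nonnegative functions $\phi_e$. It is *$\boldsymbol\epsilon$-private* if changing one entry $\mathcal A_{ijl}$ changes the probability of any output by a factor of at most $e^{\epsilon_{ij}}$. An infinite budget imposes no constraint.

This class contains the independent randomizers of Zhen et al. (2024). It also contains interactive protocols in which each message is computed from one entry and the earlier messages. It does not cover randomizers that process a whole adjacency list jointly.

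The *edge-flipping mechanism* independently reports $M_{ijl}=\mathcal A_{ijl}$ with probability $\theta_{ij}=1/(1+e^{-\epsilon_{ij}})$, and $M_{ijl}=1-\mathcal A_{ijl}$ otherwise. It is entrywise and $\boldsymbol\epsilon$-private. The following fact is due to Kairouz et al. (2015).

**Lemma 1.** *The output of any entrywise $\boldsymbol\epsilon$-private mechanism can be simulated from $M$ without access to $\mathcal A$.*

It is therefore enough to study edge flipping.

## 4. Proposed Method

### 4.1 Debiasing and Aggregation

The probabilities of $M_{ijl}=1$ within and between communities are

$$
\tilde p_{ijl}=1-\theta_{ij}+(2\theta_{ij}-1)d_id_jp_l,\qquad \tilde q_{ijl}=1-\theta_{ij}+(2\theta_{ij}-1)d_id_jq_l.
$$

Put $\Delta_{ijl}=\tilde p_{ijl}-\tilde q_{ijl}$ and $v_{ijl}=\max\{\tilde p_{ijl}(1-\tilde p_{ijl}),\ \tilde q_{ijl}(1-\tilde q_{ijl})\}$. Define

$$
w_{ij}=\sum_{l=1}^L\frac{\Delta_{ijl}^2}{v_{ijl}},\qquad \omega_{ij}=\min(1,w_{ij}),\qquad Y_{ij}=\frac1{w_{ij}}\sum_{l=1}^L\frac{\Delta_{ijl}}{v_{ijl}}(M_{ijl}-\tilde q_{ijl}).\tag{4.1}
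$$

Observations on pairs with $w_{ij}=0$ are not used. From now on, the percolation uses these $\omega_{ij}$.

**Lemma 2.** *(a) Given the labels, the $Y_{ij}$ are independent, the law of $Y_{ij}$ depends only on $(c_i,c_j)$, and*

$$
E(Y_{ij}\mid c)=I(c_i=c_j),\qquad \mathrm{Var}(Y_{ij}\mid c)\le1/\omega_{ij}.
$$

*(b) Let $W_1$ and $W_0$ be the laws of $(M_{ijl})_{l\in[L]}$ when $c_i=c_j$ and $c_i\neq c_j$, and let $z_{ij}=\sum_o\sqrt{W_0(o)W_1(o)}$. Then $1-z_{ij}^2\le\omega_{ij}$.*

The method uses the following parameters:

$$
b=K\log n,\quad \ell=1+\Big\lceil\frac{2\log n}{\log b}\Big\rceil,\quad \eta=\frac1{2\ell},\quad r=\lceil48\log n\rceil,\quad \rho=\frac{10^{-5}}{K^2\ell^2r},
$$

$$
J=\lceil\log_2n\rceil,\qquad k=\lceil7K^2(J+1)^2\log n\rceil.
$$

### 4.2 Settled Pairs and Chordless Paths

We maintain a graph $R$ on $[n]$ whose edges are the *settled* pairs. Each settled pair carries an answer in $\{0,1\}$, which estimates $I(c_i=c_j)$. For a settled pair $e$, let $h_e=1$ and let $X_e$ be its answer. For any other pair, let $h_e=\omega_e$ and $X_e=Y_e$.

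A path $\gamma=(x_0,\dots,x_m)$ may use both kinds of pairs as steps. Call it *chordless* if $\{x_s,x_t\}\notin R$ whenever $|s-t|\ge2$. Define

$$
g(\gamma)=\rho^{m-1}\prod_{e\in\gamma}h_e,\qquad G_m(u,v)=\sum_\gamma g(\gamma),
$$

where the sum is over chordless paths of length $m$ from $u$ to $v$. For $m\ge2$, $G_m$ vanishes on settled pairs.

A sum over chordless paths cannot be computed directly by matrix multiplication. The next three lemmas remove this obstacle. Call a graph *rigid* if it is not complete and cannot be disconnected by deleting fewer than $k$ nodes. In particular, a rigid graph is connected.

**Lemma 3.** *Given $R$, one can find in polynomial time one of the following:*

*(i) a set $U$ such that the induced graph $R[U]$ is rigid;*

*(ii) a partition of $[n]$ into cliques of $R$, and an orientation of the remaining edges of $R$ with all out-degrees at most $kJ$.*

**Lemma 4.** *Let $H$ be a fixed rigid graph on a subset of $[n]$. With probability at least $1-n^{-4}$, every community induces a connected subgraph of $H$.*

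Lemma 4 is a vertex-sampling bound of the kind proved by Censor-Hillel et al. (2014), and we follow their argument. In case (i), it allows all pairs in $U$ to be settled. In case (ii), the path sums can be approximated.

**Lemma 5.** *Suppose (ii) is given and $2\le m\le\ell$. A randomized procedure that does not use the data defines weights $\bar\xi(\gamma)$ on the chordless paths of length $m$, with two properties.*

*(a) With probability at least $1-2n^{-7}$, all the weights lie in $[1/2,2]$.*

*(b) For any matrix $F$ and any $u,v$, the sum of $\bar\xi(\gamma)\prod_{t=1}^mF(x_{t-1},x_t)$ over these paths from $u$ to $v$ can be computed in $n^{O(1)}$ arithmetic operations.*

The construction adapts color coding (Alon et al., 1995) and random separation (Cai et al., 2006; Lokshtanov et al., 2020).

### 4.3 The Path Test and the Algorithm

Let $\widehat G_m(u,v)=\sum_\gamma\bar\xi(\gamma)g(\gamma)$, summed over the same paths as $G_m(u,v)$. When it is positive, $\mu(\gamma)=\bar\xi(\gamma)g(\gamma)/\widehat G_m(u,v)$ is a probability distribution on those paths.

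The *path test* assigns the nodes other than $u,v$ independently and uniformly to $r$ groups. For each group $a$, it computes

$$
T_a=(rK)^{m-1}\sum_{\gamma:\ \text{interior in group }a}\mu(\gamma)\prod_{e\in\gamma}X_e .\tag{4.2}
$$

It then takes the majority of the votes $I(T_a>1/2)$. This is repeated for $r$ independent assignments, and the majority of the $r$ results is returned.

**Lemma 6.** *Fix $R$, a length $2\le m\le\ell$, and weights $\bar\xi\in[1/2,2]$. Let the settled pairs carry the true values $I(c_i=c_j)$. Suppose that $\widehat G_m(u,v)\ge\eta$, and that $G_{m'}(x,y)\le2\eta$ for all $x\neq y$ and $2\le m'<m$. Then the path test returns $I(c_u=c_v)$ with probability at least $1-(r+1)n^{-6}$.*

**Algorithm 1: Community detection under arbitrary budgets**

*Input:* $M$, $\boldsymbol\epsilon$, $K$, and the parameters $d_i,p_l,q_l$.

1. Compute (4.1), and start with no settled pairs.
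2. Apply Lemma 3. In case (i), settle every unsettled pair in $U$, and repeat this step. The answer is 1 exactly when the two nodes are joined in $R[U]$ by a path of pairs with answer 1.
3. In case (ii), draw fresh weights by Lemma 5, and compute $\widehat G_m(u,v)$ for all $u\neq v$ and $2\le m\le\ell$.
4. If some value is at least $\eta$, take the smallest such $m$ and the first such pair. Settle this pair by the path test, and return to Step 2.
5. Otherwise, form the connected components of the graph of pairs with answer 1. Give distinct labels to the $K$ largest components, or to all of them if there are fewer. Label the remaining nodes arbitrarily.

*Output:* the settled pairs, their answers, and the labels $\hat c$.

The data determine the answers, but have no influence on which pairs are settled or in what order. This is why the same observations can be reused throughout.

## 5. Theory

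The results rest on two assumptions.

**Assumption 1.** The network follows (2.1), with independent uniform labels.

**Assumption 2.** The number $K$, the parameters $d_i,p_l,q_l$ and the budgets $\boldsymbol\epsilon$ are known, and do not depend on the labels or the edges.

No condition is placed on sparsity, degree heterogeneity or the pattern of the budgets.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds with $\lambda_n=c_0/(K^3\log^4n)$. Under Assumptions 1 and 2, Algorithm 1 uses $O(n^2L)+n^{O(1)}$ arithmetic operations, with an absolute exponent. Moreover:*

*(a) With probability at least $1-1/n$, every answer is correct, and every pair with $\tau_{\lambda_n}(u,v)\ge1/\log n$ is settled.*

*(b) $E\,\mathrm{Err}(\hat c,c)\le4D(\lambda_n)+1/n$.*

The proof uses the observations only through Lemma 2(a). Theorem 1 therefore holds for any noisy equality measurements with those properties, private or not.

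Let $\mathcal R_n^*$ be the infimum of $E\,\mathrm{Err}$ over all entrywise $\boldsymbol\epsilon$-private mechanisms and all estimators, with no limit on computation.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold.*

*(a) Under any entrywise $\boldsymbol\epsilon$-private mechanism, the two error probabilities of any test of $c_u=c_v$ against $c_u\ne c_v$ sum to at least $1-\{\tau_{2/K}(u,v)+\omega_{uv}\}^{1/2}$.*

*(b) $\mathcal R_n^*\ge D(2/K)/12-\sqrt{K/n}$.*

Theorem 2 is an application of the information-percolation method, and Theorem 1 is the main contribution. Together they give, for every budget matrix,

$$
\frac1{12}D\Big(\frac2K\Big)-\sqrt{\frac Kn}\ \le\ \mathcal R_n^*\ \le\ E\,\mathrm{Err}(\hat c,c)\ \le\ 4D\Big(\frac{c_0}{K^3\log^4n}\Big)+\frac1n .
$$

Deleting nodes is essential when $K\ge3$. Suppose $\omega_{ij}=1$ for $|i-j|=1$ and $\omega_{ij}=0$ otherwise. Then $D(1)\to0$ but $D(2/K)\to1$. Bond percolation connects all users, and yet consistent detection is impossible.

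The two bounds evaluate $D$ at different densities, so their gap can be expressed as a sample size. Suppose users have observed *types*, drawn independently from any distribution and independently of the labels. A type may record a degree parameter, a privacy preference and a location. Let $d_i$ be a function of the type of $i$, and let $\epsilon_{ij}$ be any symmetric function of the two types. Risks are now also averaged over the types.

**Corollary 1.** *Fix such a population, together with $K$ and the layer parameters. There is an absolute constant $C$ such that, with any $N\ge CnK^3\log^4n$ users, Algorithm 1 has expected error at most $48\mathcal R_n^*+C\sqrt{K/n}$.*

Thus, for fixed $K$, no pattern of budgets creates more than a polylogarithmic gap between the numbers of users needed for consistency and for consistency in polynomial time. With two communities, extra layers can replace extra users.

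**Corollary 2.** *Let $K=2$, under Assumptions 1 and 2. Suppose that $C\log^{10}n$ conditionally independent copies of each flipped layer are observed on the same $n$ users, for a large absolute constant $C$. Then a polynomial-time estimator has expected error at most $48\mathcal R_n^*+70/\sqrt n$, where $\mathcal R_n^*$ refers to a single copy.*

## 6. Examples

In both examples, $K$ is fixed and $n\to\infty$.

**Example 1 (node-wise preferences).** Let $2\theta_{ij}-1=f_if_j$, where $f_i\le1/2$ and $f_i\asymp f$. Let $d_i\asymp1$ and $|p_l-q_l|\asymp s_n$. Then $w_{ij}\asymp Ls_n^2f^4$. If $nLs_n^2f^4$ stays bounded, each node has no open pair with probability bounded away from zero. By Theorem 2, no entrywise mechanism with these budgets permits consistency. Hence the sufficient condition $f\gg\{\log n/(nLs_n^2)\}^{1/4}$ of Zhen et al. (2024) is necessary in this model, apart from its logarithm. Theorem 1 recovers their condition with a higher power of $\log n$.

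**Example 2 (private intermediaries).** Take two equal groups $V_1,V_2$, with $\omega_{ij}=1$ inside each group and zero budget between them. Each group contains members of all communities. Add $n_0=o(n)$ very private users, with zero budget among themselves. Each of them has $\omega_{ij}=x/|V_1|$ to every member of either group, where $x\to0$. The difficulty is to match the communities of $V_1$ with those of $V_2$.

For $u\in V_1$ and $v\in V_2$, a union bound gives $\tau_1(u,v)\le n_0x^2$. Consistency is therefore impossible if $n_0x^2\to0$. This is so even though every cut between the groups has weight at least $n_0x$, which may be a power of $n$.

In the other direction, with probability tending to one, at least $\lambda_n|V_1|/2$ nodes of each group are kept. Each private user is then independently kept and joined to both groups with probability at least $\lambda_n^3x^2/16$. So Algorithm 1 is consistent if $n_0x^2\gg\log^{12}n$. By Theorem 2(a), no test can tell whether a given private user shares a community with another given user, with an advantage bounded away from zero. Together, these users nevertheless align the two groups.

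## 7. Conclusions

In the multi-layer planted partition model, one percolation describes the effect of an arbitrary matrix of edge privacy budgets on community detection. Its lower bound applies to all entrywise mechanisms, and a polynomial-time method meets it up to a factor $O(K^3\log^4n)$ in the density of users. A publisher who knows the model parameters can evaluate both bounds before collecting any links.

We have not shown that the logarithmic loss is necessary. The polynomial in the running time has a large degree, so the algorithm establishes tractability and is not meant for direct use. Unknown parameters, unequal community proportions and general connectivity matrices are not covered.

## Appendix: Proofs

**Proof of Lemma 1.** For an entry $e$ with $\theta=\theta_{ij}>1/2$, put

$$
\psi_e(t,y)=\frac{\theta\phi_e(t,y)-(1-\theta)\phi_e(t,1-y)}{2\theta-1}.
$$

If $\theta=1/2$, put $\psi_e(t,y)=\{\phi_e(t,0)+\phi_e(t,1)\}/2$. Discard the outputs that have probability zero under every input. For the others, privacy implies that $\phi_e(t,0)$ and $\phi_e(t,1)$ are within a factor $e^{\epsilon_{ij}}$ of each other. Hence $\psi_e\ge0$, and

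$$
\theta\psi_e(t,a)+(1-\theta)\psi_e(t,1-a)=\phi_e(t,a).
$$

The function $t\mapsto\prod_e\psi_e(t,M_e)$ is a linear combination of the output laws of $\mathcal M$, with coefficients summing to one. Being nonnegative, it is a probability distribution. By the last display, sampling from it reproduces $\mathcal M$. ∎

**Proof of Lemma 2.** We have $E(M_{ijl}-\tilde q_{ijl}\mid c)=\Delta_{ijl}I(c_i=c_j)$ and $\mathrm{Var}(M_{ijl}\mid c)\le v_{ijl}$. This gives the mean and the variance bound $1/w_{ij}\le1/\omega_{ij}$. The other claims in (a) follow from the model.

For (b), drop the indices $i,j$ and write $z=\prod_lz_l$, with one factor per layer. For either $s\in\{\tilde p_l,\tilde q_l\}$,

$$
2(1-z_l)=(\sqrt{\tilde p_l}-\sqrt{\tilde q_l})^2+(\sqrt{1-\tilde p_l}-\sqrt{1-\tilde q_l})^2\le\frac{\Delta_l^2}{s}+\frac{\Delta_l^2}{1-s}.
$$

So $2(1-z_l)\le\Delta_l^2/v_l$, and $1-z^2\le2\sum_l(1-z_l)\le w$. Also $1-z^2\le1$. ∎

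**Proof of Lemma 3.** Process sets recursively, starting from $U=[n]$. If $R[U]$ is complete, make $U$ a part. If it is rigid, return it. Otherwise, maximum flow computations find a set $S$, possibly empty, with $|S|<k$ and $R[U\setminus S]$ disconnected.

Let $A$ be a smallest component of $R[U\setminus S]$. All edges from $A$ to $U\setminus A$ end in $S$. Orient them towards $S$, and process $A$ and $U\setminus A$ separately.

There are fewer than $n$ splits. A node gains out-edges only when it lies in $A$, and then gains fewer than $k$. Since $|A|\le|U|/2$, this happens at most $J$ times. ∎

**Proof of Lemma 4.** A rigid graph has minimum degree at least $k$. Indeed, the neighbors of a node separate it from any non-neighbor, and a node with no non-neighbor has the largest degree.

Fix a community and put $p=1/\{K(J+1)\}$. Its nodes in $H$ can be coupled to contain $S_0\cup\dots\cup S_J$, where the $S_t$ are independent samples that include each node with probability $p$. Except with probability $ne^{-kp}$, every node of $H$ has a neighbor in $S_0$. Assume this. Then adding nodes to a superset of $S_0$ creates no new component.

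Suppose $B=S_0\cup\dots\cup S_t$ is disconnected, and let $A$ be one of its components. By Menger's theorem, there are $k$ paths from $A$ to $B\setminus A$ whose interiors are disjoint, nonempty and outside $B$. On each path, take the last interior node adjacent to $A$. Either it is adjacent to $B\setminus A$, or its successor is an interior node not adjacent to $A$. In the second case the successor has a neighbor in $S_0\setminus A$.

We thus have $k$ disjoint sets, of at most two nodes each, that join $A$ to another component. The probability that $S_{t+1}$ contains none of them is at most $e^{-kp^2}$. If this failure occurs for no component, the number of components at least halves.

After $J$ rounds the set is connected, and so is the whole community in $H$. The total failure probability over all communities is at most $Kn(J+1)e^{-kp^2}\le n^{-4}$. ∎

**Proof of Lemma 5.** Put $\nu=1/\{4kJ(m+1)^2\}$ and $\alpha=2/(m+2)$. A *template* consists of the following independent choices.

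- Each clique $Q$ of the partition draws $s(Q)$ uniformly from $\{-1,0,\dots,m\}$.
- Each node receives at most one position. It receives each $t\in\{0,\dots,m\}$ with probability $\nu$.

A node in $Q$ is *active at $t$* if its position is $t$, if $t\in\{s(Q),s(Q)+1\}$, and if none of its out-neighbors has a position that differs from $t$ by two or more. A sequence $\gamma=(x_0,\dots,x_m)$ *survives* if each $x_t$ is active at $t$.

A surviving sequence has distinct nodes. It is also chordless, because the second condition excludes chords within a clique and the third excludes oriented chords. Let $\beta(\gamma)$ be the number of steps of $\gamma$ within cliques, and set

$$
\xi(\gamma)=\Xi\,(2\alpha)^{\beta(\gamma)}I(\gamma\text{ survives}),\qquad \Xi=(\nu\alpha)^{-(m+1)}.
$$

Since $2\alpha\le1$, we have $0\le\xi\le\Xi$.

Now fix a chordless path, and write $\beta=\beta(\gamma)$. Its nodes receive the right positions with probability $\nu^{m+1}$. It meets each clique in at most two nodes, and two such nodes are consecutive. The clique conditions therefore hold with probability

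$$
\alpha^{m+1-2\beta}(\alpha/2)^\beta=\alpha^{m+1}(2\alpha)^{-\beta}.
$$

Out-neighbors on the path occupy adjacent positions and cause no conflict. There are at most $kJ(m+1)$ out-neighbors off the path. With probability at least $1-kJ(m+1)^2\nu=3/4$, none of them has a position. Hence $E\xi(\gamma)\in[3/4,1]$.

Let $\bar\xi$ be the average of $\xi$ over $\lceil8\Xi^2(m+8)\log n\rceil$ independent templates. By Hoeffding's inequality, $|\bar\xi(\gamma)-E\xi(\gamma)|>1/4$ has probability at most $2n^{-(m+8)}$. A union bound over at most $n^{m+1}$ paths proves (a).

For one template, $\xi$ is a product of factors attached to single nodes and single steps, and it vanishes on every sequence that is not a chordless path. The sum in (b) is thus an entry of a product of $m$ matrices of size $n\times n$. Finally, $1/(\nu\alpha)\le b^{O(1)}$ and $b^{\ell+1}\le n^2b^3\le n^8$. So the number of templates is $n^{O(1)}$. ∎

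**Proof of Lemma 6.** Condition on $(c_u,c_v)$ throughout, and consider only paths with $g(\gamma)>0$. Write $T_a=\sum_\gamma\mu(\gamma)Z_\gamma$, where

$$
Z_\gamma=(rK)^{m-1}I(\text{interior of }\gamma\text{ in group }a)\prod_{e\in\gamma}X_e .
$$

Given all labels, the mean of the product is the indicator that $\gamma$ is monochromatic. Averaging over the interior labels and the groups gives $EZ_\gamma=I(c_u=c_v)$. So $T_a$ is unbiased.

*Covariances.* If $\gamma$ and $\gamma'$ have disjoint interiors, they share no step, since $m\ge2$. Then $Z_\gamma$ and $Z_{\gamma'}$ are independent.

Suppose instead that they share $j\ge1$ interior nodes. Both interiors lie in group $a$ with probability $r^{-2(m-1)+j}$. Given the labels, a shared step contributes $E(X_e^2\mid c)\le2/h_e$. An unshared step contributes the indicator that its ends agree.

Both steps at an unshared interior node are unshared. Given the labels of the shared nodes and the endpoints, the indicators therefore prescribe the labels of all $2(m-1-j)$ unshared interior nodes. This has probability at most $K^{-2(m-1-j)}$. Hence

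$$
\mathrm{Cov}(Z_\gamma,Z_{\gamma'})\le E(Z_\gamma Z_{\gamma'})\le(rK^2)^j\prod_{e\in\gamma\cap\gamma'}\frac2{h_e}.\tag{A.1}
$$

*Summing over overlaps.* Fix $\gamma$ and $j\ge1$. There are at most $\ell^j$ choices for the shared interior nodes, listed in their order along $\gamma'$. They cut $\gamma'$ into $j+1$ chordless pieces, each shorter than $m$. The weight $g(\gamma')$ is $\rho^j$ times the product of the weights of the pieces.

Fix the ends of a piece. If the piece is a single step, it contributes at most 2, including its factor $2/h_e$ when the step is shared. A longer piece has its interior off $\gamma$, and so contains no shared step. By hypothesis, the longer pieces have total weight at most $2\eta\ell=1$. Each piece thus contributes at most 3 in all.

Since $\mu(\gamma')\le2g(\gamma')/\eta=4\ell g(\gamma')$ and $\sum_\gamma\mu(\gamma)=1$, (A.1) gives

$$
\mathrm{Var}(T_a)\le4\ell\sum_{j\ge1}(\ell\rho rK^2)^j3^{j+1}\le72\,\ell^2\rho rK^2<10^{-3}.
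$$

By Chebyshev's inequality, each vote is wrong with probability at most $1/250$.

*Amplification.* Given an assignment, the $r$ votes are independent, because they use disjoint sets of interior labels and of pairs. Call the assignment good if the average of their conditional error probabilities is at most $1/4$. By Markov's inequality, an assignment is good with probability at least $3/4$.

By Hoeffding's inequality, a good assignment yields a wrong majority with probability at most $e^{-r/8}$. Likewise, more than half of the $r$ assignments are good, except with probability $e^{-r/8}$. The test therefore fails with probability at most $(r+1)e^{-r/8}\le(r+1)n^{-6}$. ∎

**Proof of Theorem 1.** Every pass through Step 2, except the last, leads to a newly settled pair. So there are at most $n^2$ passes. Both $\widehat G_m$ and (4.2) are multiples of sums of the form in Lemma 5(b). For (4.2), take $F(i,j)=h_{ij}X_{ij}$ when both nodes lie in the union of group $a$ and $\{u,v\}$, and zero otherwise. This proves the bound on the running time.

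*Correctness.* The successive graphs $R$ depend only on $(\omega_{ij})$ and the templates. With probability at least $1-2\ell n^{-5}$, all weights drawn during the run lie in $[1/2,2]$. Condition on templates with this property. The successive graphs $R$, sets $U$ and tested pairs are now fixed, while the labels and observations keep their original law.

Consider an ideal version of each decision, which receives the true values on the pairs already settled. In Step 2, the ideal decisions are correct whenever every community is connected in $R[U]$, so Lemma 4 applies. In Step 4, minimality of $m$ gives $G_{m'}\le2\widehat G_{m'}<2\eta$ for $2\le m'<m$, so Lemma 6 applies. By a union bound, all ideal decisions are correct except with probability $n^{-2}$. In that case the actual decisions coincide with them, by induction.

*Completeness.* At termination, $G_m(x,y)<2\eta$ for all $x\ne y$ and $2\le m\le\ell$. Since $\ell$ and $r$ are $O(\log n)$, we may choose $c_0$ so that $\lambda_n\le\rho/b$. Let $\{u,v\}$ be unsettled, and run an independent percolation at density $\lambda_n$. Call a path *usable* if its interior nodes are kept and each of its steps is open or settled. A path of length $m$ is usable with probability

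$$
\lambda_n^{m-1}\prod_{e\in\gamma}h_e\le b^{-(m-1)}g(\gamma).
$$

On the event defining $\tau_{\lambda_n}(u,v)$, take a shortest usable path from $u$ to $v$ among those of length at least two. This path is chordless. Indeed, a settled chord cannot be $\{u,v\}$, so it would give a shorter usable path that still has length at least two.

If the path is longer than $\ell$, its first $\ell$ steps form a usable chordless path from $u$ to some node. Using $b^{\ell-1}\ge n^2$, $\eta\le1/4$ and $b\ge2\log n$, we obtain

$$
\tau_{\lambda_n}(u,v)\le\sum_{m=2}^\ell\frac{G_m(u,v)}{b^{m-1}}+\sum_{x\neq u}\frac{G_\ell(u,x)}{b^{\ell-1}}\le\frac{2\eta}{b-1}+\frac{2\eta}n<\frac1{\log n}.
$$

This proves (a).

*Hamming error.* Work on the event in (a). Each component in Step 5 lies within one community. Let $n_a$ be the size of community $a$. In each nonempty community, call one largest component *principal*. Let $B$ be the number of nodes outside the principal components.

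If $j$ principal components are not selected in Step 5, then at least $j$ nonprincipal components are selected, each at least as large. So the unselected principal components contain at most $B$ nodes, and $n\,\mathrm{Err}\le2B$.

Let $\mathcal B$ be the deterministic set of ordered pairs with $\tau_{\lambda_n}(u,v)<1/2$. Then $|\mathcal B|\le2n(n-1)D(\lambda_n)$. Two nodes in the same community but in different components are unsettled, so they form a pair in $\mathcal B$. For any $u$, at least as many members of its community lie outside its component as outside the principal one. Averaging over $u$ in each community gives

$$
B\le\sum_{(u,v)\in\mathcal B}\frac{I(c_u=c_v)}{n_{c_u}}.
$$

For fixed $u$, the variables $I(c_u=c_v)/n_{c_u}$, $v\ne u$, are exchangeable and sum to at most one. So each has mean at most $1/(n-1)$. Adding $1/n$ for the failure of (a) proves (b). ∎

**Proof of Theorem 2.** By Lemma 1, we may assume that $M$ is observed. Fix $u\neq v$. The model is invariant under permutations of the labels. We may therefore condition on $c_u,c_v\in\{1,2\}$ without changing the law of $M$ under either hypothesis.

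Reveal the set $S=\{i:c_i\in\{1,2\}\}$ and all labels outside it. Each node other than $u,v$ lies in $S$ independently with probability $2/K$. The labels in $S$ are independent uniform signs $\sigma_i$, and only pairs inside $S$ carry information about them. Put $f=\sigma_u\sigma_v$.

We now use the replacement argument of information percolation. For a pair $e$ in $S$, let $x_e$ indicate that its labels agree, and let $O_e$ be its flipped entries. Let $V$ consist of all other observations. Write $a=P(x_e=1\mid V)$ and $m_x=E(f\mid V,x_e=x)$. Given $x_e$, the observation $O_e$ is independent of $(f,V)$. Hence

$$
E(f\mid V,O_e)=m_0+(m_1-m_0)P(x_e=1\mid V,O_e),
$$

and

$$
\mathrm{Var}\{E(f\mid V,O_e)\mid V\}=(m_1-m_0)^2a(1-a)\Big\{1-\sum_o\frac{W_0(o)W_1(o)}{(1-a)W_0(o)+aW_1(o)}\Big\}.
$$

By the Cauchy–Schwarz inequality, the sum is at least $z_e^2$. By Lemma 2(b), the last factor is then at most $\omega_e$.

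Replace $O_e$ by an observation that reveals $x_e$ with probability $\omega_e$, and nothing otherwise. The last factor becomes exactly $\omega_e$. So the second moment of the posterior mean of $f$ does not decrease.

Make this replacement for every pair in turn. At the end, the posterior mean is $\pm1$ if revealed pairs connect $u$ to $v$ within $S$, and zero otherwise. Let $\tau'(u,v)$ be the probability of this connection. The two hypotheses are equally likely. So the two errors of any test sum to at least one minus the expected absolute posterior mean of $f$, which is at least

$$
1-\sqrt{\tau'(u,v)}\ \ge\ \{1-\tau'(u,v)\}/2.\tag{A.2}
$$

Since $\tau'(u,v)\le\tau_{2/K}(u,v)+\omega_{uv}$, part (a) follows.

For (b), consider the graph of open pairs on the kept nodes. The difference $\tau'(u,v)-\tau_{2/K}(u,v)$ is the probability that $\{u,v\}$ is a bridge of this graph, given that $u$ and $v$ are kept. A graph has no more bridges than nodes. So these differences sum over $u<v$ to at most $(K/2)^2(2n/K)$. The average of $1-\tau'$ is thus at least $D(2/K)-K/(n-1)$.

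Given an estimator with risk $\mathcal R$, use the test $I(\hat c_u=\hat c_v)$. It errs only if $u$ or $v$ lies in the set $\mathcal E$ of nodes misclassified under the best permutation. Averaged over pairs, its error probability given $c_u\ne c_v$ is at most $2\mathcal RK/(K-1)\le4\mathcal R$. Its average error probability given $c_u=c_v$ is at most

$$
2K\,E\Big\{\frac1n\sum_{u\in\mathcal E}\frac{n_{c_u}-1}{n-1}\Big\}\le2\mathcal R+2K\,E\Big|\frac{n_{c_1}-1}{n-1}-\frac1K\Big|\le2\mathcal R+2\sqrt{\frac K{n-1}} .
$$

Combining these bounds with (A.2) gives

$$
\mathcal R\ge\frac{D(2/K)}{12}-\frac K{12(n-1)}-\frac13\sqrt{\frac K{n-1}}\ge\frac{D(2/K)}{12}-\sqrt{\frac Kn}.\qquad∎
$$

**Proof of Corollary 1.** Draw $j+2$ users from the population, and open the pairs among them with probabilities $\omega$. Let $\delta(j)$ be the probability that no open path of length at least two joins the first two users. Then $\delta$ is nonincreasing. Writing $D_N$ for the disconnection probability with $N$ users, we have

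$$
ED_N(\lambda)=E\,\delta\{\mathrm{Bin}(N-2,\lambda)\}.
$$

For large $C$, $(N-2)\lambda_N\ge2n$. At $\lambda=\lambda_N$, Chernoff's bound shows that the binomial variable is at least $n$, except with probability $e^{-n/4}$. Hence

$$
ED_N(\lambda_N)\le\delta(n)+e^{-n/4}\le ED_n(2/K)+e^{-n/4}.
$$

Apply Theorems 1(b) and 2(b) conditionally on the types, and average. ∎

**Proof of Corollary 2.** Write the labels as signs $\sigma_i$, and let $\Lambda=\lceil C'\log^5n\rceil$. Create nodes $(i,a)$ for $a\in[\Lambda]$, and draw independent uniform signs $\zeta_{ia}$. Regard $\sigma_i\zeta_{ia}$ as the label of $(i,a)$.

For $i<j$, use a separate copy $Y_{ij}^{aa'}$ of $Y_{ij}$ for each $(a,a')$. Give the pair $\{(i,a),(j,a')\}$ the weight $\omega_{ij}$ and the observation

$$
\tfrac12\{1+\zeta_{ia}\zeta_{ja'}(2Y_{ij}^{aa'}-1)\}.
$$

Give the pair $\{(i,a),(i,a')\}$ the weight 1 and the observation $I(\zeta_{ia}=\zeta_{ia'})$. Conditionally on $\sigma$, the new labels are independent and uniform, and the properties in Lemma 2(a) hold. So Theorem 1(a) applies to these $n\Lambda$ nodes.

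For large $C'$, with probability at least $3/4$, percolation at density $\lambda_{n\Lambda}$ keeps some $(i,a)$ with $a\ge2$ for every $i$. Choose one such representative for each $i$. The pairs of representatives are open independently with probabilities $\omega_{ij}$, and each $(i,1)$ is joined to its representative.

If $\tau_1(u,v)\ge1/2$, the nodes $(u,1)$ and $(v,1)$ therefore have connection probability at least $3/8$. With probability at least $1-1/n$, all such pairs are settled and all answers are correct. The known signs convert these answers into $I(c_u=c_v)$. Step 5 and the proof of Theorem 1(b) then give an expected error of at most $4D(1)+1/n$. Theorem 2(b) with $K=2$ completes the proof. ∎
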